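\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}


\title{The Exact Worst-Case Cost of Fixing Counting Domains\\ Before the Prevalence Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prevalence can be estimated by counting the test samples that fall in a subset, or domain, of the measurement space. Patrone and Kearsley found the domain of least variance, but it depends on the unknown prevalence. We determine the exact worst-case cost of this dependence when the conditional densities are known, each sample is reported only as inside or outside one domain, and all domains are fixed in advance. Let the prevalence lie in an interval whose endpoints have odds ratio $R$. Over all diagnostic tests, the unavoidable inflation of the large-sample variance has supremum $\sqrt R$ if a single domain is used. If the samples may be divided among any number of domains, the supremum is $C(R)$, the reciprocal of the minimum energy of an interval for the hyperbolic secant kernel. We evaluate this energy along an infinite sequence: when $R$ is the 24th power of Ramanujan's class invariant $G_{4n-3}$, we have $C(R)=(1+\sqrt{4n-3})/2$. These are exactly the values of $R$ past which the minimizing measure gains an atom. It follows that $C(R)=\ln(64R)/(2\pi)+1/2+O(1/\ln R)$ as $R\to\infty$.
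\end{abstract}

\maketitle

\section{Introduction}

The prevalence $q$ of a disease is the fraction of a population that has it, and surveys infer this fraction from imperfect diagnostic tests. Many tests report only whether a measurement lies beyond a cutoff, which is set before the survey begins. The best cutoff depends on $q$. It is therefore natural to ask how much precision is lost by committing early.

We use the setting of Refs.\ \cite{PK21,PK22}. A {\it test} is a pair of known, distinct probability densities $P(r)$ and $N(r)$ on a measurement space $\Omega$, describing positive and negative individuals. Samples are independent with density $Q=qP+(1-q)N$. Write $P_D$, $N_D$ and $Q_D$ for the probabilities of a domain $D\subset\Omega$. If a fraction $\tilde Q_D$ of $M$ samples falls in $D$, then $(\tilde Q_D-N_D)/(P_D-N_D)$ is an unbiased estimate of $q$; see also Ref.\ \cite{RG}. Its variance is $1/[MI_D(q)]$, where
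\begin{align}
I_D(q)=\frac{(P_D-N_D)^2}{Q_D(1-Q_D)}\le\frac1{q(1-q)} \label{eq:info}
\end{align}
is the Fisher information in the indicator of $D$. We put $I_D=0$ when $P_D=N_D$. Patrone and Kearsley \cite{PK22} used a bathtub principle to find a domain that attains $I_\star(q)=\sup_D I_D(q)$. They list as a limitation that this domain cannot be built without knowing $q$.

Suppose that we know only that $q\in[q_-,q_+]$, where $0<q_-<q_+<1$, and let
\begin{align}
R=\frac{q_+(1-q_-)}{q_-(1-q_+)}
\end{align}
be the odds ratio of the endpoints. One can hedge by using several domains. A {\it design} $\xi$ assigns fractions $\xi(D)$ of the samples to finitely many domains, and records only whether each sample falls in its assigned domain. Put $I_\xi=\sum_D\xi(D)I_D$. By the Cram\'er--Rao inequality, every unbiased estimator based on these records has variance at least $1/[MI_\xi(q)]$, and maximum likelihood attains this value as $M\to\infty$. The cost of not knowing $q$ is thus the variance ratio
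\begin{align}
\Lambda(P,N)=\inf_\xi\ \max_{q_-\le q\le q_+}\frac{I_\star(q)}{I_\xi(q)}. \label{eq:cost}
\end{align}

We prove that the supremum of $\Lambda$ over all tests is the number $C(R)$ defined by
\begin{align}
\frac1{C(R)}=\min_\rho\iint\sech(x-y)\,d\rho(x)\,d\rho(y),\hspace{6mm}\cosh 2a=\sqrt R, \label{eq:cap}
\end{align}
where $\rho$ ranges over probability measures on $[-a,a]$. With only one domain, the supremum is $\sqrt R$ (Theorem \ref{thm:cost}). We then show that
\begin{align}
C\big(G_{4n-3}^{24}\big)=\frac{1+\sqrt{4n-3}}2,\hspace{6mm}n=2,3,\dots, \label{eq:main}
\end{align}
where $G_k$ is Ramanujan's class invariant \cite{Ram}, and we deduce the growth of $C(R)$ up to a vanishing error (Theorem \ref{thm:moduli}). For example, at $R=(2+\sqrt3)^4\approx194$, a single domain can inflate the variance by a factor of $13.9$. Several domains reduce the worst-case factor to exactly $2$, and no further reduction is possible.

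The reciprocal of Eq.\ \eqref{eq:cost} is a standardized maximin efficiency in the sense of optimal design \cite{Dette}. The closest earlier work that we know is that of Braess and Dette \cite{BD}. Their method of averaging locally optimal designs over a grid gives an upper bound of order $\ln R$ here, but not the sharp constant. Kipnis and Duchi \cite{KD} showed that non-adaptive one-bit schemes cannot be uniformly efficient in location models. By contrast, adaptivity gains only a constant factor in testing two simple hypotheses \cite{KPJ}. The information in the unquantized measurement \cite{Tasche} and the loss caused by quantizing at all \cite{BNOP,KPJ} are separate matters, since both sides of Eq.\ \eqref{eq:cost} use one bit per sample.

Minimization problems like Eq.\ \eqref{eq:cap} define maximum diversity \cite{LR} and govern the high minima of Gaussian processes \cite{AMS,CS}. In the latter work, minimizers for smooth kernels were found to have finite support, and the first few changes of support were located in examples. For the hyperbolic secant we locate all of them. We are not aware of an earlier connection between these changes and class invariants.

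\section{Minimum-Energy Principle}

A change of variable puts all of the functions $I_D$ in a common form. Let $\omega$ be the geometric mean of the odds at $q_-$ and $q_+$. For $|x|\le a$, define $q=q(x)$ and $g=g(x)>0$ by
\begin{align}
q=g\,\omega\cosh(x+a),\hspace{6mm}1-q=g\cosh(x-a).
\end{align}
The odds increase from $\omega/\sqrt R$ to $\omega\sqrt R$, so $q(x)$ maps $[-a,a]$ onto $[q_-,q_+]$. Comparing the coefficients of $e^x$ and $e^{-x}$ shows that the identity
\begin{align}
\alpha q+\beta(1-q)=\kappa\, g\cosh(x-y) \label{eq:affine}
\end{align}
is a bijection between nonzero pairs $\alpha,\beta\ge0$ and pairs with $\kappa>0$, $|y|\le a$. Now $I_D=(P_D-N_D)^2[1/Q_D+1/(1-Q_D)]$, and both denominators have the form of Eq.\ \eqref{eq:affine}. Hence there is a finite measure $\nu_D\ge0$ on $[-a,a]$ with
\begin{align}
g(x)I_D(q(x))=\int\sech(x-y)\,d\nu_D(y). \label{eq:rep}
\end{align}
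In particular, $\ln(gI_\star)$ is 1-Lipschitz in $x$, as is $\ln(gI_\xi)$ unless $I_\xi\equiv0$.

We also need some standard facts about Eq.\ \eqref{eq:cap}; compare Refs.\ \cite{AMS,CS}. The kernel is continuous and has the positive Fourier transform $\pi\sech(\pi k/2)$. The energy is therefore weakly continuous and strictly convex. Its minimizer $\rho$ is unique, and hence even and weakly continuous in $a$. Put $\mu=C\rho$, where $C=C(R)$, and $U=\sech*\mu$. The first-order conditions, which are necessary and sufficient, are
\begin{align}
U\ge1\ \text{ on }[-a,a],\hspace{6mm}U=1\ \text{ on the support of }\mu. \label{eq:kkt}
\end{align}
Since $U$ is real analytic and tends to zero, the support is a finite set $x_1<\dots<x_n$. Thus
\begin{align}
U(x)=\sum_{j=1}^nw_j\sech(x-x_j),\hspace{6mm}w_j>0,\hspace{6mm}\sum_jw_j=C. \label{eq:U}
\end{align}
The function $U$ decreases strictly on $[x_n,\infty)$. It follows that $x_n=-x_1=a$, that $n\ge2$, and that $U'(a)<0$.

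The next inequality links the energy to the design problem.

\begin{lemma}\label{lem:ratio}
Let $t_i,y_i\in[-a,a]$ and $\lambda_i>0$ for $i$ in a finite set. Then the numbers
\begin{align*}
u_i=\frac{\lambda_i\sech(t_i-y_i)}{\sum_j\lambda_j\sech(t_j-y_i)}
\end{align*}
satisfy $\sum_iu_i\le C$.
\end{lemma}

{\bf Proof:} Put $k_{ij}=\sech(t_j-y_i)$, $c_i=(t_i+y_i)/2$ and $d_i=(t_i-y_i)/2$. The identity $\cosh(s+t)\cosh(s-t)=\sinh^2s+\cosh^2t$ gives
\begin{align*}
\frac{k_{ii}k_{jj}}{k_{ij}k_{ji}}=\frac{\sinh^2(c_i-c_j)+\cosh^2(d_i+d_j)}{\sinh^2(d_i-d_j)+\cosh^2(d_i+d_j)}\le\cosh^2(c_i-c_j).
\end{align*}
Write $u_i=u_i^2/u_i$, and apply the arithmetic--geometric mean inequality to the terms $(i,j)$ and $(j,i)$. Since $c_i\in[-a,a]$, we obtain
\begin{align*}
\sum_iu_i=\sum_{i,j}u_i^2\frac{\lambda_jk_{ij}}{\lambda_ik_{ii}}\ge\sum_{i,j}u_iu_j\sech(c_i-c_j)\ge\frac1C\Big(\sum_iu_i\Big)^2,
\end{align*}
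which proves the claim. \qed

\medskip

For lower bounds, we need tests whose useful domains are prescribed. For $v\in[0,1]^2$, let $J_v(q)$ be the value of Eq.\ \eqref{eq:info} at $(N_D,P_D)=v$. This is a convex function of $v$, being a sum of two squares of linear functions divided by nonnegative affine functions. It vanishes on the diagonal.

\begin{lemma}\label{lem:test}
Let $v_1,\dots,v_k\in[0,1]^2$ lie strictly above the diagonal, and let $\mathcal H$ be the convex hull of these points, $(0,0)$ and $(1,1)$. There is a test for which $(N_D,P_D)\in\mathcal H$ whenever $P_D\ge N_D$, and for which
\begin{align}
\sup_D\sum_i\lambda_iI_D(q_i)=\max_j\sum_i\lambda_iJ_{v_j}(q_i) \label{eq:hull}
\end{align}
for all finite collections of $\lambda_i\ge0$ and $q_i\in(0,1)$.
\end{lemma}

{\bf Proof:} Traverse the upper boundary of $\mathcal H$ from $(0,0)$ to $(1,1)$. Its edge vectors have nonnegative coordinates and decreasing slopes. Define $(N(r),P(r))$ to be the $i$th edge vector for $i-1\le r<i$. Every $(N_D,P_D)$ is then a combination of the edge vectors with coefficients in $[0,1]$. By the bathtub principle, it lies on or below the upper boundary. This proves the first claim. Each vertex of $\mathcal H$ is attained by a domain $[0,i)$, and replacing $D$ by its complement does not change $I_D$. Equation \eqref{eq:hull} follows because a convex function on $\mathcal H$ is largest at a vertex. \qed

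\begin{theorem}\label{thm:cost}
For all $0<q_-<q_+<1$, the supremum of $\Lambda(P,N)$ over all tests equals $C(R)$. If Eq.\ \eqref{eq:cost} is restricted to designs with one domain, the supremum equals $\sqrt R$.
\end{theorem}

{\bf Proof:} We first show that $\Lambda\le C$. Fix a test, a finite grid of points $t_i\in[-a,a]$, and $\gamma>0$. Put $q_i=q(t_i)$. Suppose that no design has $I_\xi(q_i)/I_\star(q_i)>\gamma$ for all $i$. The vectors of these ratios form a convex set. Separating it from an open orthant gives a probability vector $(\rho_i)$ such that
\begin{align*}
\sum_i\rho_iI_D(q_i)/I_\star(q_i)\le\gamma\hspace{5mm}\text{for every }D.
\end{align*}
Discard the indices with $\rho_i=0$. Put $\lambda_i=\rho_i/[g(t_i)I_\star(q_i)]$ and $F(y)=\sum_i\lambda_i\sech(t_i-y)$. By Eq.\ \eqref{eq:rep}, the last inequality says that $\int F\,d\nu_D\le\gamma$. Let $y_i\in[-a,a]$ maximize $\lambda_i\sech(t_i-y)/F(y)$, and call the maximum $u_i$. Then
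\begin{align*}
\rho_i\frac{I_D(q_i)}{I_\star(q_i)}=\int\lambda_i\sech(t_i-y)\,d\nu_D(y)\le u_i\gamma .
\end{align*}
Taking the supremum over $D$ gives $\rho_i\le u_i\gamma$, and Lemma \ref{lem:ratio} yields $1\le C\gamma$. Thus, for every $\gamma<1/C$, some design has $I_\xi/I_\star>\gamma$ on the grid. The logarithm of this ratio is 2-Lipschitz in $x$, so refining the grid proves that $\Lambda\le C$.

For the converse, take the atoms $x_j$ of Eq.\ \eqref{eq:U} and a large number $L$. By Eq.\ \eqref{eq:affine}, the expression
\begin{align*}
S_j(q)=q(1-q)+Lg\cosh(x-x_j)
\end{align*}
is a quadratic polynomial in $q$ that has leading coefficient $-1$ and is positive on $(0,1)$. Hence $S_j(q)=(q-\zeta_j^-)(\zeta_j^+-q)$ with $\zeta_j^-\le0$ and $\zeta_j^+\ge1$. The point
\begin{align*}
v_j=\frac{(-\zeta_j^-,\ 1-\zeta_j^-)}{\zeta_j^+-\zeta_j^-}
\end{align*}
lies in the unit square above the diagonal, and $J_{v_j}=1/S_j$. Therefore $LgJ_{v_j}$ increases to $\sech(x-x_j)$ as $L\to\infty$. Take the test of Lemma \ref{lem:test}, and now let $q_i=q(x_i)$. Equation \eqref{eq:hull} shows that every design satisfies
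\begin{align*}
\sum_iw_iLg(x_i)I_\xi(q_i)\le\max_jU(x_j)=1 .
\end{align*}
It also shows that $Lg(x_i)I_\star(q_i)\ge Lg(x_i)J_{v_i}(q_i)\to1$. Consequently $\Lambda\ge\sum_iw_i-o(1)=C-o(1)$.

We turn to a single domain. For $|y|\le a$,
\begin{align*}
\frac{\cosh a}{\cosh(a+|x|)}\le\frac{\sech(x-y)}{\sech y}\le\frac{\cosh a}{\cosh(a-|x|)}.
\end{align*}
The two bounds differ by a factor of at most $\cosh2a=\sqrt R$. By Eq.\ \eqref{eq:rep}, the ratio $I_\star/I_D$ never exceeds $\sqrt R$ times its value at $x=0$. Choosing $D$ nearly optimal at $x=0$ gives the upper bound.

For the lower bound, apply Lemma \ref{lem:test} to $v_1=(0,\omega\epsilon)$ and $v_2=(1-\epsilon,1)$, and let $\epsilon\to0$. Then $J_{v_1}\sim\omega\epsilon/q$ and $J_{v_2}\sim\epsilon/(1-q)$, so $J_{v_1}/J_{v_2}$ tends to $\sqrt R$ at $q_-$ and to $1/\sqrt R$ at $q_+$. Consider any $D$ with $(N_D,P_D)\in\mathcal H$. If $N_D\le\sqrt\epsilon$, then $P_D-N_D\le(1+o(1))\omega\epsilon$ and $Q_D\to0$. Since $Q_D\ge q(P_D-N_D)$, we get $I_D\le(1+o(1))J_{v_1}$. In the same way, $1-P_D\le\sqrt\epsilon$ implies $I_D\le(1+o(1))J_{v_2}$. In the remaining case $\sqrt\epsilon<Q_D<1-\sqrt\epsilon$, so $I_D=O(\epsilon^{3/2})$. These estimates are uniform in $D$. Every domain therefore loses a factor of at least $\sqrt R-o(1)$ at one of the endpoints. \qed

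\medskip

{\bf Remark:} The proof that $\Lambda\le C$ uses only Eq.\ \eqref{eq:rep}. The Fisher information $\int(P-N)^2/Q$ of any measurement on one individual has the same representation. The bound therefore also holds for dividing a budget among any menu of assays, with any numbers of outcomes and any costs, provided that the supremum of information per unit cost is positive and finite.

{\bf Remark:} One update of the domain removes the cost for large $M$. Use a growing pilot of $o(M)$ samples to obtain a consistent estimate $\hat x\in[-a,a]$, and count the other samples in a domain that is nearly optimal at $\hat x$. The resulting estimate is unbiased. Its conditional variance is at most $(1+o(1))e^{2|x-\hat x|}/[MI_\star(q)]$.

\section{Evaluation of the Optimal Constant}

The atoms of $\mu$ move and multiply as $a$ grows, so Eq.\ \eqref{eq:kkt} is a nonlinear system of unbounded size. However, $U$ is a rational function of $e^x$, and Eq.\ \eqref{eq:kkt} accounts for nearly all zeros of $1-U$. Turning such a count into a functional identity is a classical device in Chebyshev and Zolotarev approximation \cite{Akh}.

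\begin{lemma}\label{lem:zeros}
Modulo $2\pi i$, the zeros of $1-U$, listed with multiplicity, are $\pm a$ once each, $x_2,\dots,x_{n-1}$ twice each, and a further pair $\pm i\vartheta$ with $0\le\vartheta<\pi/2$. The function
\begin{align*}
\Phi(a)=n-2\vartheta/\pi
\end{align*}
is continuous on $(0,\infty)$, is less than $2$ for small $a$, and tends to infinity with $a$.
\end{lemma}

{\bf Proof:} As a function of $e^x$, $1-U$ has the $2n$ simple poles $\pm ie^{x_j}$ and equals $1$ at $0$ and $\infty$. It therefore has $2n$ zeros. They lie in the strip $|\im x|<\pi/2$, because $\re U\le0$ for $\pi/2\le|\im x|\le\pi$. The real zeros lie in $[-a,a]$. Those at $\pm a$ are simple, and those in the interior have even order by Eq.\ \eqref{eq:kkt}. The atoms thus account for $2n-2$ zeros. The remaining pair is invariant under negation and conjugation. If it is real, its members coincide and so equal $0$. Otherwise it is purely imaginary.

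Let $a_k\to a$, and use the subscript $k$ for the corresponding quantities. Then $U_k\to U$ locally uniformly in the strip, and the zeros of $1-U_k$ have bounded real parts. Fix $\eta\in(\vartheta,\pi/2)$. By Hurwitz's theorem, for large $k$ exactly $2n$ zeros of $1-U_k$ satisfy $|\im x|<\eta$, and they converge to the zeros of $1-U$. For those $k$ with no other zeros, $n_k=n$ and $\vartheta_k\to\vartheta$. For the remaining $k$, we have $n_k=n+1$ and $\vartheta_k\ge\eta$. If this second case occurs infinitely often, all zeros of $1-U$ are limits of real zeros, so $\vartheta=0$ and $|\Phi(a_k)-\Phi(a)|\le1-2\eta/\pi$. Letting $\eta\to\pi/2$ proves continuity.

Next put $c=\cosh a$ and $X=\cosh x$. Masses $1-1/(2c^2)$ at $\pm a$ give
\begin{align}
1-U=\frac{(X-c)(X-h)}{X^2+c^2-1},\hspace{6mm}h=c-\frac1c. \label{eq:two}
\end{align}
This satisfies Eq.\ \eqref{eq:kkt} when $h\le1$. For small $a$ we thus have $n=2$ and $\cos\vartheta=h<1$, so $\Phi<2$. Finally, $w_j\le U(x_j)=1$, and the uniform distribution has energy at most $\pi/(2a)$. Hence $n\ge C\ge2a/\pi$. \qed

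\medskip

We call $a$ {\it critical} if $\vartheta=0$, that is, if $\Phi(a)$ is an integer. Critical values are governed by elliptic integrals. Let $K(m)$ and $E(m)$ be the complete integrals with parameter $m$, the square of the modulus. Put $\tilde K(m)=K(1-m)$ and $\tilde E(m)=E(1-m)$; primes denote derivatives. We use the standard relations \cite{BF}
\begin{gather}
E=(1-m)(K+2mK'),\hspace{6mm}\tilde K-\tilde E=(1-m)(\tilde K+2m\tilde K'), \label{eq:EK}\\
(\tilde K/K)'=-\frac{\pi}{4m(1-m)K^2}. \label{eq:legendre}
\end{gather}
Define $b$, $p\in(0,1/2]$ and $\tau$ by
\begin{align}
b=\frac1R=4p(1-p),\hspace{6mm}\tau(R)=\frac{\tilde K(p)}{K(p)}. \label{eq:tau}
\end{align}
The function $\tau$ increases strictly from $\tau(1)=1$ to infinity. By the definition of the class invariants, $\tau(R)=\sqrt k$ exactly when $R=G_k^{24}$ \cite{Ram,BB}. We need two forms of Clausen's formula.

\begin{lemma}\label{lem:clausen}
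For $0<b<1$,
\begin{align*}
A(b)&:=\int_0^b\frac{K(m)\,dm}{\sqrt{m(b-m)}}=2K(p)^2,\\
B(b)&:=\int_b^1\frac{\tilde K(m)\,dm}{\sqrt{m(m-b)}}=\tilde K(p)^2-K(p)^2 .
\end{align*}
\end{lemma}

{\bf Proof:} Write $A(b)=\int_0^1K(bu)[u(1-u)]^{-1/2}du$. Termwise integration gives $A(b)=\frac{\pi^2}2\,{}_3F_2(\frac12,\frac12,\frac12;1,1;b)$. Clausen's formula \cite{BB} states that this hypergeometric series equals $[2K(p)/\pi]^2$, which proves the first identity. It extends to $b\in\mathbb C\setminus[1,\infty)$ with $p=(1-\sqrt{1-b})/2$.

For the second, consider the function
\begin{align*}
H(\epsilon)=\epsilon\int_0^1\frac{K(\epsilon^2u)\,du}{\sqrt{(1-\epsilon^2u)(1-u)}},
\end{align*}
which is holomorphic for $|\epsilon|<1$. The substitution $m=1+(b-1)u$ gives $B(b)=H(\sqrt{1-b})$. For $m>1$ we have $K(m+i0)-K(m-i0)=2iK(1-m)$. The same substitution then shows that the jump of $A$ across the cut at $b=1+\delta^2$, $0<\delta<1$, is $2H(i\delta)$. Comparing with the jump of $2K(p)^2$ yields
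\begin{align*}
H(\epsilon)=K\Big(\frac{1+\epsilon}2\Big)^2-K\Big(\frac{1-\epsilon}2\Big)^2
\end{align*}
for $\epsilon=i\delta$, and hence throughout the unit disk. \qed

\medskip

The main step is as follows. At a critical $a$, the potential $U(x)$ and a complex translate of it are the coordinates of a point on an elliptic curve that varies with $x$. The elliptic integrals up to this point have explicit real or imaginary parts on the boundary of a half-strip. Cauchy's theorem then determines both $R$ and $C$, without requiring the positions of the atoms.

\begin{lemma}\label{lem:critical}
If $a$ is critical and $\mu$ has $n$ atoms, then $\tau(R)=2C(R)-1=\sqrt{4n-3}$.
\end{lemma}

{\bf Proof:} {\it Step 1: the elliptic curve.} Let $V(x)=\sum_jw_j/\sinh(x-x_j)$. Then $U(x\pm i\pi/2)=\mp iV(x)$ and $U(x+i\pi)=-U(x)$. The function
\begin{align*}
m(x)=(1-U^2)(1+V^2)=\prod_{k=0}^3\big[1-U(x+ik\pi/2)\big]
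\end{align*}
is rational in $e^{4x}$ and tends to $1$ as $\re x\to\pm\infty$. By Lemma \ref{lem:zeros}, its zeros and poles are real modulo $i\pi/2$. On the real axis, $1+V^2$ has a double pole at each atom and no zeros. After cancellation, $m$ has only simple poles at $\pm a$ and a double zero at $0$. Therefore
\begin{align}
m(x)=\frac{\sinh^22x}{\sinh^22x-\sinh^22a}. \label{eq:m}
\end{align}
Let $\mathcal S$ be the half-strip $\re x\ge0$, $0\le\im x\le\pi/4$. On its left edge $x=iy$, the function $m$ increases from $0$ to $\sech^22a=b$. On its top edge $x=t+i\pi/4$, it increases from $b$ to $1$. Differentiating Eq.\ \eqref{eq:m} gives $(1-b)(dm/dx)^2=16(1-m)^2m(m-b)$. On both edges, therefore,
\begin{align}
(1-m)\,|dx|=\frac{\sqrt{1-b}}4\,\frac{dm}{\sqrt{m|m-b|}}. \label{eq:sub}
\end{align}

{\it Step 2: two holomorphic functions.} Because $\vartheta=0$, the function $1+V^2$ has no zeros in $|\im x|<\pi/2$. Taking a logarithm of $(V+i)/(V-i)$ gives a holomorphic $\psi$ on this strip with $V=\cot\psi$ and $\psi(a)=0$. Then $U^2=1-m\sin^2\psi$. On the real axis $V'<0$ away from the atoms, so $\psi$ is real and increasing, and it is a multiple of $\pi$ exactly at the atoms. Since $V$ is odd,
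\begin{align}
\psi(x)+\psi(-x)=-(n-1)\pi. \label{eq:psi}
\end{align}
For real $x>-a$, define
\begin{align*}
z(x)=\int_0^{\psi(x)}\frac{d\phi}{\sqrt{1-m(x)\sin^2\phi}},\hspace{6mm}Z(x)=\int_0^{\psi(x)}\sqrt{1-m(x)\sin^2\phi}\;d\phi .
\end{align*}
The radicand is positive. Indeed, $m\le0$ on $(-a,a)$, while for $x>a$ we have $0<\psi<\pi/2$ and the radicand is at least $U^2$. Near $x=a$, substitute $\phi=s\psi$ and note that $m\sin^2(s\psi)$ is holomorphic and $O(x-a)$. Thus $z$ and $Z$ are real analytic on $(-a,\infty)$, and $z(a)=0$.

In the strip $0<\im x<\pi/2$ we have $m\notin\{0,1,\infty\}$ and $\re U>0$. The branch points of the integrands therefore meet neither one another nor the endpoints $0$ and $\psi$. Deforming the path of integration continues $z$ and $Z$ to this simply connected strip, so both are holomorphic near $\mathcal S$. In terms of the Jacobi functions and $\mathcal E(z|m)=\int_0^z\dn^2(u|m)\,du$, the identities
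\begin{align}
U=\dn(z|m),\hspace{6mm}V=\cs(z|m),\hspace{6mm}Z=\mathcal E(z|m) \label{eq:jacobi}
\end{align}
hold near $x=0$ and persist under continuation.

{\it Step 3: boundary values.} On the bottom edge, $z$ and $Z$ are real. Since $m$ is even, Eq.\ \eqref{eq:psi} gives $z(x)+z(-x)=-2(n-1)K(m)$ near $0$, and likewise for $Z$ and $E$. Reflection and real analyticity then give, on the whole left edge,
\begin{align}
\re z=-(n-1)K(m),\hspace{6mm}\re Z=-(n-1)E(m). \label{eq:left}
\end{align}

As $\re x\to\infty$ in $\mathcal S$, the product $e^xV$ tends to a positive constant and $1-m=O(|V|^4)$. The substitution $v=\cot\phi$ gives
\begin{align*}
z=\int_V^\infty\frac{dv}{\sqrt{(1+v^2)(1-m+v^2)}},\hspace{6mm}Z=\int_V^\infty\frac{\sqrt{1-m+v^2}}{(1+v^2)^{3/2}}\,dv,
\end{align*}
first for real $x$ and then, along the horizontal ray from $V$, for all $x\in\mathcal S$ with large real part. On this ray $|v|\ge|V|$, so replacing $m$ by $1$ multiplies the integrands by $1+O(|V|^2)$. Hence, uniformly in $\im x$,
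\begin{align}
z=\ln(2/V)+o(1),\hspace{6mm}\im z-\im x\to0,\hspace{6mm}Z\to1. \label{eq:infty}
\end{align}

On the top edge, $m\in(0,1)$ and $\bar x=x-i\pi/2$, so $\bar U=iV$ and $\bar V=iU$. The quarter-period formulas \cite{BF} read
\begin{gather*}
\dn(z-i\tilde K)=i\cs z,\hspace{6mm}\cs(z-i\tilde K)=i\dn z,\\
\mathcal E(z-i\tilde K)=\mathcal E(z)+\cs z\,\dn z-i(\tilde K-\tilde E).
\end{gather*}
By Eq.\ \eqref{eq:jacobi}, the pair $(\dn,\cs)$ takes the same finite, nonzero values at $\bar z$ and at $z-i\tilde K$. For the period lattice $2K\mathbb Z+4i\tilde K\mathbb Z$, the function $\dn$ is even and of order two, while $\cs$ is odd. The two points are therefore congruent, which means that $\im z\in\tilde K/2+2\tilde K\mathbb Z$. The integer is constant by continuity. It is zero by Eq.\ \eqref{eq:infty}, since $\tilde K\to\pi/2$. Thus $\bar z=z-i\tilde K$. Using the formula for $\mathcal E$ and $UV=-i|U|^2$, we find on the top edge that
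\begin{align}
\im z=\tfrac12\tilde K(m),\hspace{6mm}\im Z=\tfrac12\big[|U|^2+\tilde K(m)-\tilde E(m)\big]. \label{eq:top}
\end{align}

{\it Step 4: the value of $R$.} The function $(1-m)z$ is holomorphic near $\mathcal S$ because $z(a)=0$, and it decays exponentially. Integrate it around $\mathcal S$ and take imaginary parts. Equations \eqref{eq:left} and \eqref{eq:top} give
\begin{align*}
(n-1)\int_0^{\pi/4}(1-m)K\,dy=\frac12\int_0^\infty(1-m)\tilde K\,dt,
\end{align*}
where the integrals run along the left and top edges, respectively. By Eq.\ \eqref{eq:sub} and Lemma \ref{lem:clausen}, this says that the function
\begin{align}
\Pi(b)=2(n-1)A(b)-B(b)=K(p)^2\big(4n-3-\tau^2\big) \label{eq:Pi}
\end{align}
vanishes at the given $b$. Hence $\tau=\sqrt{4n-3}$.

{\it Step 5: the value of $C$.} Let $\hat\mu$ be the Fourier transform of $\mu$. Since $|\hat\mu|$ is even, Plancherel's theorem gives
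\begin{align*}
\int_{-\infty}^\infty|U(t+i\pi/4)|^2dt&=\frac\pi2\int\sech^2(\pi k/2)\,e^{-\pi k/2}|\hat\mu(k)|^2dk\\
&=\frac\pi2\int\sech(\pi k/2)\,|\hat\mu(k)|^2dk=\pi\int U\,d\mu=\pi C.
\end{align*}
By symmetry, half of this comes from $t>0$. Now integrate $Z$ around $\mathcal S$ and take imaginary parts. The far end contributes $\pi/4$ by Eq.\ \eqref{eq:infty}, so
\begin{align}
\frac\pi4(C-1)=(n-1)\int_0^{\pi/4}E\,dy-\frac12\int_0^\infty(\tilde K-\tilde E)\,dt. \label{eq:mass}
\end{align}
Substitute $m=bu$ in the definitions of $A$ and $B$, and differentiate with respect to $b$. Allowing for the moving endpoint $u=1/b$ in $B$, we obtain
\begin{align*}
\int_0^b\frac{K+2mK'}{\sqrt{m(b-m)}}\,dm&=A+2bA',\\
\int_b^1\frac{\tilde K+2m\tilde K'}{\sqrt{m(m-b)}}\,dm&=B+2bB'+\frac\pi{\sqrt{1-b}}.
\end{align*}
With Eqs.\ \eqref{eq:EK} and \eqref{eq:sub}, these turn Eq.\ \eqref{eq:mass} into
\begin{align*}
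\frac\pi4(C-1)=\frac{\sqrt{1-b}}8\,(\Pi+2b\Pi')-\frac\pi8,
\end{align*}
where $n$ is held fixed in $\Pi'$. Equation \eqref{eq:legendre} and $db/dp=4\sqrt{1-b}$ give $d\tau/db=-\pi/[4b\sqrt{1-b}\,K(p)^2]$. At a zero of Eq.\ \eqref{eq:Pi}, it follows that $b\sqrt{1-b}\,\Pi'=\pi\tau/2$. Hence $C-1=(\tau-1)/2$. \qed

\medskip

Continuity of $\Phi$ now shows that every value allowed by Lemma \ref{lem:critical} occurs.

\begin{theorem}\label{thm:moduli}
Let $R_n=G_{4n-3}^{24}$, so that $R_1=1$. For every $n\ge2$, the minimizer in Eq.\ \eqref{eq:cap} has exactly $n$ atoms if and only if $R_{n-1}<R\le R_n$, and
\begin{align*}
C(R_n)=\frac{1+\sqrt{4n-3}}2 .
\end{align*}
For every $R>1$ we have $|C(R)-(1+\tau)/2|\le2/\tau$, where $\tau=\tau(R)$. In particular,
\begin{align}
C(R)=\frac{\ln(64R)}{2\pi}+\frac12+O\Big(\frac1{\ln R}\Big)\hspace{5mm}\text{as }R\to\infty. \label{eq:asym}
\end{align}
\end{theorem}

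{\bf Proof:} By Lemma \ref{lem:zeros} and the intermediate value theorem, $\Phi$ takes every integer value $n\ge2$. By Lemma \ref{lem:critical}, it can take that value only at $R=R_n$. Thus $R_n$ is critical with $n$ atoms, and $C(R_n)$ is as stated. For $R_{n-1}<R<R_n$, the continuous function $\Phi$ takes no integer value. Its values at the endpoints, or the bound $\Phi<2$ for small $a$ when $n=2$, force $n-1<\Phi<n$. The number of atoms is $\lceil\Phi\rceil=n$.

The function $C$ is nondecreasing, and $C(1)=1$. For $R_{n-1}<R\le R_n$, both $2C-1$ and $\tau$ therefore lie in $[\sqrt{4n-7},\sqrt{4n-3}\,]$. This interval has length at most $4/\tau$. Finally, the standard expansion $\tilde K(p)/K(p)=\pi^{-1}\ln(16/p)+O(p)$ gives $\tau=\pi^{-1}\ln(64R)+O(1/R)$. \qed

\section{Validation and Discussion}

\subsection{Elementary Cases}

The first cases of Eq.\ \eqref{eq:main} can be checked without elliptic functions. Recall that $X=\cosh x$ and $c=\cosh a$, so that $\sqrt R=2c^2-1$. Equation \eqref{eq:two} applies until $c$ reaches the golden ratio, and it gives
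\begin{align}
C(R)=\frac{2\sqrt R}{1+\sqrt R},\hspace{6mm}1<R\le(2+\sqrt5)^2. \label{eq:C2}
\end{align}
For larger $c$, put $h=(c^2-c-1)/(c+1)$. Place mass $ch/(c^2-1)$ at $0$ and mass $c(2c^2-1)/[2(c+1)(c^2-1)]$ at each of $\pm a$. Then
\begin{align*}
1-U=\frac{(X-1)(X-c)(X-h)}{X(X^2+c^2-1)}.
\end{align*}
This satisfies Eq.\ \eqref{eq:kkt} for $0<h\le1$, that is, up to $c=1+\sqrt3$. Hence
\begin{align}
C(R)=1+\frac{\sqrt R}{(1+c)^2},\hspace{6mm}(2+\sqrt5)^2<R\le(2+\sqrt3)^4. \label{eq:C3}
\end{align}
At $c=(5+\sqrt{13})/2$, with $d=(c-2)/2$, the four-atom solution is given by
\begin{align*}
1-U=\frac{(X-1)(X-c)(X-d)^2}{(X^2+c^2-1)(X^2+d^2-1)},
\end{align*}
and partial fractions give total mass $(1+\sqrt{13})/2$. These three critical values of $R$ agree with the classical values of $G_5^{24}$, $G_9^{24}$ and $G_{13}^{24}$ \cite{Ram,BB}. Table \ref{tab:values} lists them, together with the case $G_{25}=(1+\sqrt5)/2$.

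\begin{table}[ht]
\centering
\begin{tabular}{clcc}
\hline
$n$ & $R_n$ & One domain, $\sqrt{R_n}$ & Many domains, $C(R_n)$\\
\hline
2 & $(2+\sqrt5)^2\approx17.9$ & $4.24$ & $(1+\sqrt5)/2\approx1.618$\\
3 & $(2+\sqrt3)^4\approx194$ & $13.9$ & $2$\\
4 & $(18+5\sqrt{13})^2\approx1298$ & $36.0$ & $(1+\sqrt{13})/2\approx2.303$\\
7 & $[(1+\sqrt5)/2]^{24}\approx103682$ & $322$ & $3$\\
\hline
\end{tabular}
\caption{Worst-case variance inflation when the domains are fixed in advance.}\label{tab:values}
\end{table}

As an illustration, suppose that the prevalence lies between $0.1\,\%$ and $15\,\%$, so that $R\approx176$. A survey with one fixed domain may need about $13$ times as many samples as one tuned to the true prevalence. By Eq.\ \eqref{eq:C3}, every test admits a fixed design whose large-sample factor is below $1.99$.

\subsection{Example Applied to an Exponential Assay}

The tests that approach $C(R)$ in Theorem \ref{thm:cost} depend on the interval and carry little information. For rare diseases, one ordinary test is nearly as unfavorable. Let $P(r)=e^{-r}$ and $N(r)=3e^{-3r}$ for $r>0$. The bathtub domains are half-lines, with $(N_D,P_D)=(s^3,s)$ for $0<s<1$. For these,
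\begin{align*}
\frac1{I_D(q)}=\Big(q+\frac{s^2}{1-s^2}\Big)\Big(\frac1s+\frac s{1+s}-q\Big)\ge\frac{(q+s^2)(1-q)}s,
\end{align*}
and so
\begin{align*}
\int_{q_-}^{q_+}I_D(q)\,\frac{1-q}{\sqrt q}\,dq\le\int_0^\infty\frac{s\,dq}{\sqrt q\,(q+s^2)}=\pi .
\end{align*}
Convexity extends this bound to all domains, as in Lemma \ref{lem:test}, and hence to all designs. On the other hand, the choice $s=\sqrt q$ gives $I_\star\ge(1-q)/[2\sqrt q\,(1+q)]$, so that $I_\star(1-q)/\sqrt q\ge(1-3q)/(2q)$. Comparing the two integrals yields
\begin{align*}
\Lambda(P,N)\ge\frac{\ln(q_+/q_-)-3q_+}{2\pi}.
\end{align*}
If $q_+\le1/2$, then $R\le2q_+/q_-$. By Eq.\ \eqref{eq:asym}, this single test comes within an absolute additive constant of $C(R)$ on all such intervals.

\subsection{Limitations and Open Directions}

Our lower bounds concern surveys that record one bit per individual. A laboratory that keeps the raw measurements can choose its estimator afterward, and the relevant benchmark is then that of Ref.\ \cite{Tasche}. As in Ref.\ \cite{PK22}, we treat $P$ and $N$ as known. The lower bounds apply to unbiased estimators at every sample size, whereas attainment with several domains is a large-sample statement.

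Theorem \ref{thm:cost} identifies the worst-case cost for every $R$, but we give closed forms only for $R\le R_3$ and at the points $R_n$. Between those points, Eq.\ \eqref{eq:m} acquires $\vartheta$ as a second parameter. It would be interesting to know whether the same contour integrals lead to a formula in terms of modular equations. We also leave open the corresponding constant for three or more classes.

\begin{thebibliography}{99}

\bibitem{PK21} P.~N. Patrone, A.~J. Kearsley, Classification under uncertainty: data analysis for diagnostic antibody testing, Math. Med. Biol. 38 (2021) 396--416.

\bibitem{PK22} P.~N. Patrone, A.~Kearsley, Minimizing uncertainty in prevalence estimates, arXiv:2203.12792 (2022).

\bibitem{RG} W.~J. Rogan, B.~Gladen, Estimating prevalence from the results of a screening test, Am. J. Epidemiol. 107 (1978) 71--76.

\bibitem{Ram} S.~Ramanujan, Modular equations and approximations to $\pi$, Quart. J. Math. 45 (1914) 350--372.

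\bibitem{Dette} H.~Dette, Designing experiments with respect to `standardized' optimality criteria, J. R. Stat. Soc. Ser. B 59 (1997) 97--110.

\bibitem{BD} D.~Braess, H.~Dette, On the number of support points of maximin and Bayesian optimal designs, Ann. Statist. 35 (2007) 772--792.

\bibitem{KD} A.~Kipnis, J.~C. Duchi, Mean estimation from one-bit measurements, IEEE Trans. Inform. Theory 68 (2022) 6276--6296.

\bibitem{KPJ} H.~Kazemi, A.~Pensia, V.~Jog, The sample complexity of distributed simple binary hypothesis testing under information constraints, arXiv:2506.13686 (2025).

\bibitem{Tasche} D.~Tasche, Minimising quantifier variance under prior probability shift, arXiv:2107.08209 (2021).

\bibitem{BNOP} A.~Bhatt, B.~Nazer, O.~Ordentlich, Y.~Polyanskiy, Information-distilling quantizers, arXiv:1812.03031 (2018).

\bibitem{LR} T.~Leinster, E.~Roff, The maximum entropy of a metric space, Q. J. Math. 72 (2021) 1271--1309.

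\bibitem{AMS} R.~J. Adler, E.~Moldavskaya, G.~Samorodnitsky, On the existence of paths between points in high level excursion sets of Gaussian random fields, Ann. Probab. 42 (2014) 1020--1053.

\bibitem{CS} A.~Chakrabarty, G.~Samorodnitsky, Asymptotic behaviour of high Gaussian minima, Stochastic Process. Appl. 128 (2018) 2297--2324.

\bibitem{Akh} N.~I. Akhiezer, Elements of the Theory of Elliptic Functions, American Mathematical Society, 1990.

\bibitem{BF} P.~F. Byrd, M.~D. Friedman, Handbook of Elliptic Integrals for Engineers and Scientists, 2nd ed., Springer, 1971.

\bibitem{BB} J.~M. Borwein, P.~B. Borwein, Pi and the AGM, Wiley, 1987.

\end{thebibliography}

\end{document}
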